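# The Power–Storage Exponents of Energy Beamforming in Wireless Powered Communication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how fast the power of the access point in a wireless powered communication network can approach its minimum as the batteries and data backlogs grow. The Lyapunov algorithm of Choi and Kim guarantees excess power $O(1/s)$ with storage $s$. We consider a fixed energy channel, independent bounded random arrivals, slack peak limits, and a finite-state uplink in which the water-filling schedules of different nodes do not collide. The least excess power is then $\Theta(s^{-p})$, and we find all possible exponents $p$. For a line-of-sight uniform linear array with $K\ge2$ antennas and nodes in distinct directions, they are exactly $1$ and the numbers $q/(q-1)$, where $q\ge2$ is an integer at most $K-1$ or an even integer at most $2K-2$. Four antennas thus admit exactly five laws, $p=1,6/5,4/3,3/2,2$. The fractional laws are caused by flat nulls of the optimal beam pattern. Over arbitrary energy channels and array sizes, the exponents are exactly the rationals in $[1,2]$. The smallest exponent above $1$ with $K\ge2$ antennas is $2^{K-1}/(2^{K-1}-1)$.

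**Index Terms**—Wireless powered communication networks, energy beamforming, power–delay tradeoff, lower bounds, semidefinite programming.

## I. INTRODUCTION

In a wireless powered communication network (WPCN), an access point (AP) charges nodes with energy beams, and the nodes spend this energy on uplink data. Choi and Kim [1] designed a Lyapunov algorithm that steers the beam according to the energy and data queues. With control parameter $\lambda$, its power is within $O(1/\lambda)$ of the minimum, and it uses batteries and mean backlogs of order $\lambda$. Drift-plus-penalty control has since been extended to other WPCN models (e.g., [2], [3]). We ask how far this tradeoff can be improved on a given network.

For conventional links, a few regimes are known. Berry and Gallager [4] showed that excess power $\epsilon$ requires backlog $\Omega(\epsilon^{-1/2})$ under a strictly convex power curve. Neely [5] extended this bound to multiuser downlinks and attained it up to a logarithm. Huang and Neely [6] related the backlog to the shape of the dual function, treating the polyhedral and quadratic cases. The orders $\log(1/\epsilon)$, $\epsilon^{-1/2}$, and $\epsilon^{-1}$ appear for single queues in [7], [8], and a square-root law up to logarithms holds for the battery of an energy harvesting link [9]. Spectra of regret exponents are known in online allocation and trading [10], [11], where they are inherited from a power law assumed for the input distribution.

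In this paper, we show that energy beamforming produces intermediate laws by itself, with the Shannon rate function and any bounded nonconstant arrivals. Under Assumption 1 below, we obtain three results.

- **Linear arrays.** We list every exponent of a line-of-sight uniform linear array with nodes in distinct directions (Theorem 2). For the four-element array simulated in [1], the storage needed for excess power $\epsilon$ has order $\epsilon^{-1}$, $\epsilon^{-5/6}$, $\epsilon^{-3/4}$, $\epsilon^{-2/3}$, or $\epsilon^{-1/2}$. Each order occurs.
- **Arbitrary channels.** Every rational exponent in $[1,2]$ occurs, and no other does. We also find the smallest exponent above $1$ for each number of antennas (Theorem 3).
- **Placement of the storage.** Total storage $\Theta(\epsilon^{-1/p})$ is necessary and sufficient. It can be placed in either the batteries or the data queues, while the other resource is only $O(\epsilon^{-1/2})$ (Theorem 1).

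The mechanism is as follows. Suppose that the optimal beam pattern behaves like $x^{2k}$ near a null. With storage $s$, the AP must follow fluctuations of size $\delta\approx1/s$ in the energy demands. These tilt the pattern to $x^{2k}-\delta x$, which dips below zero by an amount of order $\delta^{2k/(2k-1)}$. A power pattern cannot be negative, so the AP pays to fill the dip. If it has enough freedom to cancel the tilt, the remaining dip of $x^{2k}-\delta x^2$ has order $\delta^{k/(k-1)}$. We prove that no combination of nulls and nodes creates any further fractional exponent.

Several of our tools are known. The description of linear-array patterns by nonnegative trigonometric polynomials is used for multicast beamforming in [12]. The bound $2^{K-1}$ comes from Sturm's error bound [13], and chains of $2\times2$ minors that force power laws appear in [13], [14]. Our construction must realize such chains using only rank-one channel matrices. The queueing lower bound develops the fluctuation argument of [4], [5]. Our controller avoids logarithmic losses through a drift that steepens near the boundary, as in the single-queue policy of [8]. To our knowledge, the classifications in Theorems 2 and 3 are new.

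Section II gives the system model. Section III analyzes the static beamforming problem, and Section IV derives the tradeoffs. Section V presents examples, and Section VI concludes the paper.

## II. SYSTEM MODEL

### A. RF Energy Transmission Model

We use the model of [1] with a fixed energy channel. The AP has $K$ antennas and serves $N$ nodes. In frame $t$, it chooses a beam $\mathbf w_t\in\mathbb C^K$ with power $P_t=\|\mathbf w_t\|^2\le P_{\max}$. Node $n$ harvests
$$R_{t,n}=|\mathbf g_n\mathbf w_t|^2 .$$
The nonzero row vector $\mathbf g_n$ includes the harvesting efficiency and the frame duration. We write $\mathbf G_n=\mathbf g_n^H\mathbf g_n$.

We call the network a *line-of-sight (LOS) network* if each $\mathbf g_n$ is a multiple of $\mathbf g(x_n)$, where
$$\mathbf g(x)=(1,e^{ix},\ldots,e^{i(K-1)x}),$$
and the directions $x_n$ are distinct modulo $2\pi$. With half-wavelength spacing, every $x_n$ corresponds to a physical angle.

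### B. Data Transmission Model

The uplink has finitely many joint channel states, as in [1, Sec. IV-B]. The state $m_t$ is i.i.d., and node $n$ has gain $h_n^{(m)}$ in state $m$. Every state has positive probability, and every node has a nonzero gain in some state.

At most one node transmits in each frame. Node $n$ spends energy $C_{t,n}\le\rho_{\max}$ to obtain service of $D_{t,n}$ bits. The energy needed for $D$ bits at gain $h$ is
$$e(D;h)=\frac{N_0WT}{|h|^2}\left(2^{D/(WT)}-1\right).$$
No bits can be sent when $h=0$. Node $n$ generates $A_{t,n}$ bits in frame $t$, with mean $a_n$.

Consider node $n$ alone. Its water-filling rates $d_n^{(m)}\ge0$ minimize its mean energy subject to mean rate $a_n$. They are characterized by a slope $\kappa_n>0$ such that
$$e'(d_n^{(m)};h_n^{(m)})=\kappa_n\ \text{ if }d_n^{(m)}>0,\qquad e'(0;h_n^{(m)})\ge\kappa_n\ \text{ otherwise}.\tag{1}$$
We call the minimum mean energy $r_n$ the *demand* of node $n$.

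**Assumption 1:**

1. The arrivals are i.i.d. over frames, independent across nodes, and independent of the channel. Each $A_{t,n}$ is nonconstant and lies in $[0,A_{\max}]$.
2. In each state $m$, at most one node has $d_n^{(m)}>0$.
3. All water-filling energies are below $\rho_{\max}$, and $P_{\max}$ exceeds the value $P^*$ defined after (3).

Condition 2 holds, for example, if in each state all nodes but one are in a sufficiently deep fade. We use it only to ensure that our schedules respect time division. It can therefore be dropped if the nodes have separate frequency channels.

Every positive demand vector is compatible with Assumption 1. To see this, take $N$ equally likely states and let only node $n$ have a nonzero gain in state $n$. Choose that gain to produce $r_n$, and take the peak limits large enough.

### C. Energy Queue and Data Queue Model

Each battery has capacity $B$. The data queues start empty, and
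$$B_{t+1,n}=\min\{B_{t,n}-C_{t,n}+R_{t,n},\,B\},\qquad C_{t,n}\le B_{t,n},$$
$$Q_{t+1,n}=[Q_{t,n}-D_{t,n}]^++A_{t,n}.$$
A policy may be randomized and may use the history and the statistics. It is *admissible* if, for every $n$,
$$\limsup_{I\to\infty}\frac1I\sum_{t=1}^I\mathbb E[Q_{t,n}]\le Q .$$
The *least excess power* is
$$\Gamma(B,Q)=\inf_{\text{admissible}}\ \limsup_{I\to\infty}\frac1I\sum_{t=1}^I\mathbb E[P_t]-P^*.\tag{2}$$
Throughout, $|\cdot|$ is the Euclidean norm, and $c$ denotes a positive constant that may change between uses. Constants may depend on the network, but not on $B$ or $Q$.

## III. ENERGY TRANSMISSION POWER MINIMIZATION PROBLEM

### A. Optimization Problem Formulation

The least power that meets demands $\mathbf r$ is
$$F(\mathbf r)=\min\{\operatorname{tr}\mathbf S:\ \mathbf S\succeq0,\ \operatorname{tr}(\mathbf G_n\mathbf S)\ge r_n\ \forall n\}=\max_{\nu\in\mathcal D}\nu^T\mathbf r,\tag{3}$$
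where
$$\mathcal D=\Big\{\nu\ge0:\ \sum_n\nu_n\mathbf G_n\preceq\mathbf I\Big\}.$$
Both problems in (3) are strictly feasible, so strong duality holds. The set $\mathcal D$ is compact, so $F$ is Lipschitz. We put $P^*=F(\mathbf r)$. Each node needs mean energy at least $r_n$, so under Assumption 1 this is the minimum power considered in [1].

Fix a dual optimum $\nu^*$, and define the gap $\Delta(\nu)=P^*-\nu^T\mathbf r$ on $\mathcal D$. If $\nu^*$ is not unique, put $q=\infty$. Otherwise, the function
$$\epsilon\mapsto\min\{\Delta(\nu):\ \nu\in\mathcal D,\ |\nu-\nu^*|\ge\epsilon\}$$
is positive and semialgebraic for small $\epsilon>0$. By Puiseux's theorem, such a function is asymptotic to $c\epsilon^{q_0}$ for a rational $q_0$ [15]. In this case, put $q=\max\{2,q_0\}$.

We call $q$ the *growth order*, and define the *exponent*
$$p=\frac q{q-1}\in[1,2]\cap\mathbb Q,$$
with $p=1$ when $q=\infty$. For finite $q$, we have $\Delta(\nu)\ge c|\nu-\nu^*|^q$ on $\mathcal D$. Hence, for every $q$,
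$$F(\mathbf r+\mathbf v)-P^*-\nu^{*T}\mathbf v=\max_{\nu\in\mathcal D}\{(\nu-\nu^*)^T\mathbf v-\Delta(\nu)\}=O(|\mathbf v|^p).\tag{4}$$

### B. Energy Beamforming Analysis for Linear Arrays

Consider an LOS network. Rescaling $r_n$ and $\nu_n$ does not change $q$, so we take $\mathbf g_n=\mathbf g(x_n)$.

Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $K-1$. A covariance $\mathbf S$ has the pattern $\mathbf g(x)\mathbf S\mathbf g(x)^H\in\mathcal T$, whose mean over the circle is $\operatorname{tr}\mathbf S$. By the Carathéodory–Toeplitz theorem [16], a vector $\nu\ge0$ belongs to $\mathcal D$ if and only if some nonnegative measure $\sigma$ on the circle satisfies
$$\operatorname{mean}(\varphi)-\sum_n\nu_n\varphi(x_n)=\int\varphi\,d\sigma\qquad\text{for all }\varphi\in\mathcal T.\tag{5}$$

Fix an optimal pattern $H$. Each null $z$ of $H$ has an even multiplicity $2k_z$, and $\sum_zk_z\le K-1$. Taking $\varphi=H$ in (5) gives
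$$\Delta(\nu)=\int H\,d\sigma+\sum_n\nu_n\big(H(x_n)-r_n\big).\tag{6}$$
Call node $n$ *tight* if $H(x_n)=r_n$. A tight node does not lie at a null. By (6), $\nu^*$ vanishes on nodes that are not tight, and its measure has the form $\sigma^*=\sum_zs_z\delta_z$.

A *relation* is an identity
$$\sum_{n\text{ tight}}\lambda_n\varphi(x_n)+\sum_z\Big[\alpha_z\varphi(z)+\beta_z\varphi'(z)+\frac{\gamma_z}2\varphi''(z)\Big]=0\quad\text{for all }\varphi\in\mathcal T,\tag{7}$$
whose coefficients are not all zero and satisfy:

- $\gamma_z\ge0$ for every $z$;
- $\lambda_n\ge0$ whenever $\nu_n^*=0$;
- $\alpha_z\ge0$ and $\beta_z=\gamma_z=0$ whenever $s_z=0$.

The *order* of a relation is the least element of
$$\{k_z:\gamma_z\ne0\}\cup\{2k_z:\beta_z\ne0\},$$
or $\infty$ if this set is empty. Let $q_1$ be the largest order of a relation, with $q_1=1$ if there is no relation.

**Lemma 1:** If the dual optimum of an LOS network is unique, then $q_1<\infty$ and $q=\max\{2,q_1\}$.

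*Proof:* See Appendix A.

The next lemma realizes every value that Lemma 1 allows.

**Lemma 2:** Let $1\le k\le K-1$, and for $n=1,\ldots,N$ let
$$x_n=\frac{2\pi n}{N+1},\qquad r_n=\sin^{2k}(x_n/2).$$
Then $q=\infty$ if $N=2K-1$, $q=2k$ if $N=2K-2$, and $q=\max\{2,k\}$ if $N=2K-3$.

*Proof:* See Appendix B.

### C. Energy Beamforming Analysis for Arbitrary Channels

Without the LOS structure, many more growth orders are possible.

**Lemma 3:**

1. With $K\ge2$ antennas, either $q=\infty$ or $q\le2^{K-1}$.
2. For every $K\ge2$, some channels and positive demands with $K$ antennas have $q=2^{K-1}$.
3. For every rational $q>2$, some channels and positive demands have growth order $q$.

*Proof:* See Appendix C.

## IV. OPTIMAL TRADEOFF BETWEEN POWER AND STORAGE

### A. Lower Bound

**Lemma 4:** Under Assumption 1, there are $c_1,c_2>0$ such that, for all $B,Q\ge1$,
$$\Gamma(B,Q)\ge\max_{\nu\in\mathcal D}\Big\{\frac{c_1|\nu-\nu^*|}{B+Q}-\Delta(\nu)\Big\},\qquad\Gamma(B,Q)\ge\frac{c_2}{Q^2}.\tag{8}$$
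These bounds also hold for policies that know the future.

*Proof:* See Appendix D.

### B. Energy Beamforming and Data Transmission Control

We first define a one-frame *action* $(\mathbf u,\mathbf v)$ for small $\mathbf u,\mathbf v\in\mathbb R^N$. Let $\pi_n$ be the probability that $d_n^{(m_t)}>0$. In those frames, node $n$ uses the rate $d_n^{(m_t)}+u_n/\pi_n$, and in other frames it is silent. By (1), its mean energy is
$$r_n+\kappa_nu_n+\zeta_n,\qquad0\le\zeta_n=O(u_n^2).$$

The AP takes a covariance $\mathbf S$ that attains $F(\mathbf r+\mathbf v+\zeta)$. It transmits with power $\operatorname{tr}\mathbf S$ along a random eigenvector, chosen with probability proportional to its eigenvalue. The mean harvest of node $n$ is then at least $r_n+v_n+\zeta_n$. Let $\tilde R_{t,n}\le R_{t,n}$ be the harvest scaled down to have exactly this mean. Small actions obey the peak limits by Assumption 1.

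We keep three counters for each node:
$$X_n^Q=\sum_t(A_{t,n}-D_{t,n}),\qquad X_n^B=\sum_t(C_{t,n}-\tilde R_{t,n}),\qquad X_n^W=X_n^B+\kappa_nX_n^Q.$$
Their conditional mean increments are, respectively,
$$-u_n,\qquad\kappa_nu_n-v_n,\qquad-v_n.\tag{9}$$
Thus the AP alone controls the total energy debt $X_n^W$. The node controls how this debt is divided between its two queues.

Let $b\ge1$ bound all counter increments under the peak limits. For $|x|<L$, define
$$\phi_L(x)=\frac1{1-x^2/L^2},\qquad\chi_L(x)=14b^2\phi_L'(x).$$
A counter is *safe at scale $L$* if $|x|<L$ and $\phi_L(x)\le L^{1/4}$. For a safe counter, $|\chi_L(x)|=O(L^{-1/2})$.

Put $s=\min\{B,Q\}$ and $\bar s=\max\{B,Q\}$. Fix small constants $c_0,\gamma>0$, and put $L_1=c_0s$ and $L_2=c_0\bar s$. The controller repeats the following cycle.

**Algorithm 1.** One control cycle, for $\bar s\le s^2$

1. *Charging.* For $\lceil s^3\rceil$ frames, use the beams of the action $u_n=\gamma$, $v_n=(\kappa_n+1)\gamma$, with all nodes silent.
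2. *Draining.* For $\lceil s^4\rceil$ frames, use this action in full.
3. *Tracking.* Reset the counters to zero. For $\tau=\lceil s^{10}\rceil$ frames, use $v_n=\chi_{L_2}(X_n^W)$ and
$$u_n=\begin{cases}\chi_{L_1}(X_n^Q),&Q\le B,\\ \big(v_n-\chi_{L_1}(X_n^B)\big)/\kappa_n,&Q>B.\end{cases}$$
If a counter used in these formulas becomes unsafe at its scale, remain idle for the rest of the cycle.

A node that lacks the prescribed energy stays silent. The counters always record the prescribed action.

**Lemma 5:** Under Assumption 1, for large $s$ and $\bar s\le s^2$, Algorithm 1 is admissible and has excess power $O(s^{-2}+\bar s^{-p})$.

*Proof:* See Appendix E.

### C. Performance Analysis

We first show that $p$ is the exponent of the optimal tradeoff.

**Theorem 1:** Under Assumption 1, there are $c,c'>0$ such that, for all sufficiently large $B$ and $Q$,
$$c\Big(\frac1{Q^2}+\frac1{(B+Q)^p}\Big)\le\Gamma(B,Q)\le c'\Big(\frac1{B^2}+\frac1{Q^2}+\frac1{(B+Q)^p}\Big).\tag{10}$$
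The two sides have the same order whenever $B\ge Q^{p/2}$. In particular, $\Gamma(s,s)=\Theta(s^{-p})$.

*Proof:* The upper bound is Lemma 5. If $\bar s>s^2$, we first reduce the larger budget to $s^2$, which leaves the bound $O(s^{-2})$.

The term $Q^{-2}$ of the lower bound is in (8), and it suffices when $q=2$. When $q=\infty$, insert a second dual optimum into (8). When $2<q<\infty$, choose $\nu$ with $|\nu-\nu^*|\ge\epsilon$ and $\Delta(\nu)=O(\epsilon^q)$. Taking $\epsilon^{q-1}=c/(B+Q)$ with small $c$ gives the term $(B+Q)^{-p}$. ∎

We can now give the complete lists of exponents.

**Theorem 2:** Fix $K\ge2$. The exponents of the $K$-antenna LOS networks that satisfy Assumption 1 form exactly the set
$$\{1\}\cup\Big\{\frac q{q-1}:\ q\in\{2,3,\ldots,K-1\}\cup\{2,4,\ldots,2K-2\}\Big\}.$$

*Proof:* A finite order of a relation equals $k_z$ or $2k_z$, where $k_z\le K-1$. Hence Lemma 1 excludes all other values. Lemma 2, together with the uplink described after Assumption 1, realizes each listed value. ∎

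**Theorem 3:** The exponents of all networks that satisfy Assumption 1 form exactly the set $[1,2]\cap\mathbb Q$. Among those with $K\ge2$ antennas, the smallest exponent above $1$ is $2^{K-1}/(2^{K-1}-1)$.

*Proof:* Every exponent is a rational in $[1,2]$ by Section III-A. Theorem 2 provides the endpoints. Lemma 3, with the same uplink, provides the rest. ∎

## V. NUMERICAL EXAMPLES

Table I lists the five laws of a four-element LOS array. The entries are exact values from Lemma 2 and Theorem 1. With a general four-antenna channel, the exponent $8/7$ also occurs.

**TABLE I.** Networks with $K=4$, $x_n=2\pi n/(N+1)$, and $r_n=\sin^{2k}(x_n/2)$

| $N$ | $k$ | $q$ | $\Gamma(s,s)$ | Storage for excess power $\epsilon$ |
|---|---|---|---|---|
| 7 | 3 | $\infty$ | $\Theta(s^{-1})$ | $\Theta(\epsilon^{-1})$ |
| 6 | 3 | 6 | $\Theta(s^{-6/5})$ | $\Theta(\epsilon^{-5/6})$ |
| 6 | 2 | 4 | $\Theta(s^{-4/3})$ | $\Theta(\epsilon^{-3/4})$ |
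| 5 | 3 | 3 | $\Theta(s^{-3/2})$ | $\Theta(\epsilon^{-2/3})$ |
| 5 | 2 | 2 | $\Theta(s^{-2})$ | $\Theta(\epsilon^{-1/2})$ |

For a fixed energy channel, the demands with $p<2$ form a set of measure zero. Indeed, the convex function $F$ is twice differentiable almost everywhere by Alexandrov's theorem, and the left side of (4) is then $O(|\mathbf v|^2)$.

Nevertheless, the fractional lower bounds persist near these demands. Let $2<q<\infty$. Perturb the data gains slightly, retaining Assumption 1, so that the demand becomes $\mathbf r'$. The constant $c_1$ in (8) can be kept fixed under small perturbations.

Suppose that $|\mathbf r'-\mathbf r|\le\epsilon^{q-1}$. Choose $\nu_\epsilon\in\mathcal D$ at distance $\Theta(\epsilon)$ from $\nu^*$ with $\Delta(\nu_\epsilon)=O(\epsilon^q)$. By (4), both $\nu^*$ and $\nu_\epsilon$ have gap $O(\epsilon^q)$ in the perturbed problem. One of them is at distance $\Omega(\epsilon)$ from the new dual optimum. Taking $\epsilon^{q-1}=c/s$ in (8) shows that the perturbed network also has excess power $\Omega(s^{-p})$ at $B=Q=s$, for all large $s\le c/|\mathbf r'-\mathbf r|$.

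## VI. CONCLUSION

In this paper, we have determined how far the $O(1/s)$ guarantee of [1] can be improved under Assumption 1. The best law ranges from $s^{-1}$ to $s^{-2}$. For an LOS linear array, it belongs to a finite list determined by the possible null multiplicities. For arbitrary channels, every rational exponent in between occurs.

Three questions remain. The classifications do not cover fading energy channels or uplinks in which water-filling schedules collide. The bounds in (10) do not match when $B$ is much smaller than $Q^{p/2}$. Finally, Algorithm 1 uses the statistics and long cycles, so it establishes achievability without the simplicity of the algorithm in [1].

## APPENDIX A: PROOF OF LEMMA 1

A nonzero element of $\mathcal T$ has at most $2K-2$ zeros, counted with multiplicity. This gives the following *Hermite property*. Consider a family of functionals $\varphi\mapsto\varphi^{(j)}(x)$ that contains, with each derivative, all lower derivatives at the same point. The family is independent if it has at most $2K-1$ members. It spans the dual of $\mathcal T$ if it has at least $2K-1$ members.

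In particular, the functionals $\varphi^{(j)}(z)$ with $0\le j<2k_z$ are independent. Hence every relation of order at least $2$ has $\lambda\ne0$.

Suppose that a relation has order $\infty$. For small $\epsilon>0$, the pair $\nu^*+\epsilon\lambda$ and $\sigma^*+\epsilon\sum_z\alpha_z\delta_z$ is nonnegative, satisfies (5), and has zero gap. This contradicts uniqueness, so $q_1<\infty$.

**Step 1: $q_0\le q_1$.** Suppose that a sequence in $\mathcal D$ has $\epsilon=|\nu-\nu^*|>0$ and $\Delta=o(\epsilon^{q_1})$. Compactness and uniqueness give $\epsilon\to0$, and $\Delta=o(\epsilon)$. Let $\sigma$ satisfy (5). Its mass is at most $1$.

Fix small disjoint arcs $U_z$ around the nulls, and put
$$M_{z,j}=\int_{U_z}|x-z|^jd\sigma,\qquad y_{z,0}=\sigma(U_z)-s_z,\qquad y_{z,j}=\int_{U_z}(x-z)^jd\sigma\quad(j\ge1).$$
By (6), the following are all $O(\Delta)$: the mass outside the arcs, each $M_{z,2k_z}$, and $\nu_n$ for each node that is not tight. Subtract (5) for $\nu^*$ from (5) for $\nu$, and expand $\varphi$ at the nulls. For each $\varphi\in\mathcal T$,
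$$\sum_{n\text{ tight}}(\nu_n-\nu_n^*)\varphi(x_n)+\sum_z\sum_{j<2k_z}y_{z,j}\frac{\varphi^{(j)}(z)}{j!}=O(\Delta).\tag{11}$$
By independence, $y_{z,j}=O(\epsilon)$ for $j<2k_z$. Hölder's inequality and $M_{z,2k_z}=O(\Delta)=o(\epsilon)$ now give four estimates.

- If $s_z=0$, then $M_{z,0}=O(\epsilon)$, so $M_{z,j}=o(\epsilon)$ for $1\le j<2k_z$.
- If $k_z\ge2$, then $M_{z,2}=y_{z,2}=O(\epsilon)$, so $M_{z,j}=o(\epsilon)$ for $3\le j<2k_z$.
- If $2k_z\le q_1$, then $M_{z,1}=O(\Delta^{1/(2k_z)})=o(\epsilon)$.
- If $k_z\le q_1$, then $M_{z,2}=O(\Delta^{1/k_z})=o(\epsilon)$.

Divide (11) by $\epsilon$ and pass to a convergent subsequence. The limit has the form (7) with $|\lambda|=1$, and it satisfies the sign conditions. By the last two estimates, its order exceeds $q_1$. This is a contradiction.

**Step 2: $q_0\ge q_1$ when $q_1\ge2$.** Take a relation of order $q_1$. At each node or null, call the highest nonzero coefficient and all lower coefficients *live*. Let $\mathbf c$ be the vector of live coefficients. Let $\mathcal L$ map such a vector to the functional on the left of (7).

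Since $\mathcal L\mathbf c=0$ and $\mathbf c\ne0$, the Hermite property shows that there are at least $2K$ live coefficients. Hence $\mathcal L$ maps onto the dual of $\mathcal T$. Every live coefficient with a sign condition is the highest one at its point, so it is strictly positive.

Let $\mathbf c'=(\lambda',\alpha',\beta',\gamma')$ range over a small closed ball around $\mathbf c$, with all other coefficients zero. For small $\epsilon>0$, put $\nu=\nu^*+\epsilon\lambda'\ge0$. Form $\sigma$ by replacing each atom $s_z\delta_z$ with a measure of mass $s_z+\epsilon\alpha_z'$, as follows.

- If $\beta_z$ is not live, keep the mass at $z$.
- If $\beta_z$ is live and $\gamma_z$ is not, use one atom with first moment $\epsilon\beta_z'$ about $z$. It lies within $O(\epsilon)$ of $z$.
- If $\gamma_z$ is live, use two equal atoms with total first and second moments $\epsilon\beta_z'$ and $\epsilon\gamma_z'$ about $z$. They exist because $s_z>0$ and $\gamma_z'>0$, and they lie within $O(\sqrt\epsilon)$ of $z$.

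By Taylor expansion, the right side of (5) minus its left side equals
$$\epsilon\big(\mathcal L\mathbf c'+\mathcal R_\epsilon(\mathbf c')\big),$$
where $\mathcal R_\epsilon$ is continuous and uniformly $O(\sqrt\epsilon)$ on the ball. Let $\mathcal L^+$ be a linear right inverse of $\mathcal L$. For small $\epsilon$, the map
$$\mathbf c'\mapsto\mathbf c-\mathcal L^+\mathcal R_\epsilon(\mathbf c')$$
sends the ball into itself. Brouwer's theorem gives a fixed point, at which (5) holds exactly.

The resulting $\nu$ lies in $\mathcal D$, and $|\nu-\nu^*|=\Theta(\epsilon)$ because $\lambda\ne0$. In (6), the three types of null contribute $0$, $O(\epsilon^{2k_z})$, and $O(\epsilon^{k_z})$, respectively, and the nodes contribute nothing. Thus $\Delta(\nu)=O(\epsilon^{q_1})$. ∎

## APPENDIX B: PROOF OF LEMMA 2

The function $H(x)=\sin^{2k}(x/2)=|(1-e^{ix})/2|^{2k}$ is a beam pattern that meets every demand with equality. Its only null is $z=0$, with $k_z=k$.

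Since $N+1\ge K$, averaging over $0,x_1,\ldots,x_N$ gives the exact mean of every element of $\mathcal T$. Hence $\nu_n^*=1/(N+1)$ and $\sigma^*=\delta_0/(N+1)$ satisfy (5). They have the same objective value as $H$, so both are optimal. All these weights are positive, so the only sign condition in (7) is $\gamma_0\ge0$.

If $N=2K-1$, the $2K$ point evaluations are dependent. A small multiple of this dependence gives a second dual optimum, so $q=\infty$.

If $N\le2K-2$, the point evaluations are independent. Every optimal measure is supported at $0$, so $\nu^*$ is unique.

For $N=2K-2$, adding $\varphi'(0)$ creates a dependence, in which $\beta_0\ne0$. This is a relation of order $2k$, the largest finite order available.

For $N=2K-3$, the evaluations together with $\varphi'(0)$ remain independent. Adding $\varphi''(0)$ creates a dependence, which we normalize so that $\gamma_0>0$. Thus relations exist, and all have order $k$. Lemma 1 completes the proof. ∎

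## APPENDIX C: PROOF OF LEMMA 3

**Part 1.** We use the facial reduction argument of [13], with an added polyhedral constraint. Let $\Pi$ be a polyhedron, and let $\mathbf Z$ be an affine map into $K\times K$ Hermitian matrices. Suppose that $\mathcal S=\{\nu\in\Pi:\mathbf Z(\nu)\succeq0\}$ is nonempty. We claim that, for $\nu$ in a bounded set and small $\delta$,
$$\operatorname{dist}(\nu,\Pi)\le\delta,\quad\mathbf Z(\nu)\succeq-\delta\mathbf I\quad\Longrightarrow\quad\operatorname{dist}(\nu,\mathcal S)=O\big(\delta^{2^{1-K}}\big).\tag{12}$$

We use Hoffman's theorem [17]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. This proves (12) for $K=1$.

Let $K>1$. If $\mathbf Z(\nu_0)\succ0$ for some $\nu_0\in\Pi$, project $\nu$ onto $\Pi$ and mix it with $\nu_0$ with weight $O(\delta)$. This gives distance $O(\delta)$.

Otherwise, separation gives a nonzero $\mathbf Y\succeq0$ with $\operatorname{tr}(\mathbf Y\mathbf Z)\le0$ on $\Pi$. Let $\mathbf y$ be an eigenvector of $\mathbf Y$ with a positive eigenvalue. Then $\mathbf Z\mathbf y=0$ on $\mathcal S$. At $\nu$, the bounded matrix $\mathbf Z+\delta\mathbf I\succeq0$ satisfies $\mathbf y^H(\mathbf Z+\delta\mathbf I)\mathbf y=O(\delta)$, so $|\mathbf Z\mathbf y|=O(\sqrt\delta)$. By Hoffman's theorem, $\nu$ is within $O(\sqrt\delta)$ of the polyhedron $\Pi\cap\{\mathbf Z\mathbf y=0\}$. Induction, applied to this polyhedron and the compression of $\mathbf Z$ to $\mathbf y^\perp$, proves (12).

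Now take $\Pi=\{\nu\ge0:\nu^T\mathbf r\ge P^*\}$ and $\mathbf Z=\mathbf I-\sum_n\nu_n\mathbf G_n$. Every $\nu\in\mathcal D$ is within $O(\Delta(\nu))$ of $\Pi$. If $\nu^*$ is unique, then $\mathcal S=\{\nu^*\}$, and (12) gives $q\le2^{K-1}$.

**Parts 2 and 3.** Choose a set $\mathcal E$ of integers, with largest element $d$, and an integer $j_0$ as follows.

- For part 2, take $\mathcal E=\{0,1,2,4,\ldots,2^{K-2}\}$ and $j_0=1$.
- For part 3, write $q=d/i$ with integers $d>2i>0$. Take $\mathcal E=\{0,i,i+1,\ldots,d\}$ and $j_0=2i$.

In both cases, the desired growth order is $2d/j_0$. Let $\mathcal J=\{j\in\mathcal E+\mathcal E:j\ge j_0\}$. This set contains $j_0$ and every sum of two nonzero elements of $\mathcal E$.

We use $|\mathcal E|$ antennas and $N=|\mathcal J|$ nodes. Choose distinct $t_1,\ldots,t_N>0$, and let $\mathbf f_n=(t_n^l)_{l\in\mathcal E}$ be column vectors. With $\mathbf e_0$ the coordinate vector of index $0$, put
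$$\Omega=\mathbf e_0\mathbf e_0^T+\sum_n\mathbf f_n\mathbf f_n^T,\qquad\mathbf g_n=\mathbf f_n^T\Omega^{-1/2},\qquad r_n=t_n^{2d}.$$
By Descartes' rule, a nonzero polynomial with $J$ terms has fewer than $J$ positive roots. Since $N\ge|\mathcal E|-1$, this shows that $\Omega\succ0$.

Write $\nu=\mathbf 1-\delta$ and $y_j=\sum_n\delta_nt_n^j$. Descartes' rule also shows that $\delta\mapsto(y_j)_{j\in\mathcal J}$ is a linear bijection. We have $\nu\in\mathcal D$ if and only if $\delta\le\mathbf1$ and
$$\mathbf Z=\mathbf e_0\mathbf e_0^T+(y_{l+l'})_{l,l'\in\mathcal E}\succeq0.$$
Moreover, $\nu^T\mathbf r=\mathbf 1^T\mathbf r-y_{2d}$, and $y_{2d}$ is a diagonal entry of $\mathbf Z$. Hence $\nu^*=\mathbf1$ is optimal and $\Delta=y_{2d}$. All entries of $\mathbf Z$ are bounded on $\mathcal D$.

We first show that $|\delta|=O(\Delta^{j_0/(2d)})$, which also gives uniqueness.

In part 2, the minors on the indices $\{0,l\}$ give $y_l^2=O(y_{2l})$ for $l=1,2,4,\ldots,d$. Thus $|y_l|=O(\Delta^{l/(2d)})$ for these $l$ and for $l=2d$. This bounds the first row and the diagonal of $\mathbf Z$, apart from the corner entry. Positive semidefiniteness bounds the remaining entries.

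In part 3, put $U_j=y_{2j}\ge0$ for $i\le j\le d$. The minors on $\{j-1,j+1\}$ show that $(U_j)$ is log-convex. The minor on $\{0,2i\}$ then gives
$$U_i^2=O(U_{2i})=O\Big(U_i^{\frac{d-2i}{d-i}}\,U_d^{\frac i{d-i}}\Big).$$
Hence $U_i=O(\Delta^{i/d})$. Every $y_j$ with $j\in\mathcal J$ is an entry of the block of $\mathbf Z$ with nonzero indices. Its absolute value is therefore at most $\max_jU_j=\max\{U_i,U_d\}=O(\Delta^{i/d})$.

It remains to show sharpness. For small $\theta,\epsilon>0$, choose $\delta$ so that
$$y_j=\frac{\theta\epsilon^j}{j+1}\qquad(j\in\mathcal J).$$
For fixed $\theta$, we have $|\delta|=\Theta(\epsilon^{j_0})$, so $y_j=O(\epsilon^{j_0})$ also for $j<j_0$. Divide row and column $l$ of $\mathbf Z$ by $\epsilon^l$. As $\epsilon\to0$, the resulting matrix tends to
$$\begin{pmatrix}1&\theta\mathbf b^T\\ \theta\mathbf b&\theta\mathbf H\end{pmatrix},\qquad\mathbf H=\Big(\frac1{l+l'+1}\Big)_{l,l'\in\mathcal E\setminus\{0\}},$$
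where $\mathbf b$ does not depend on $\theta$. The matrix $\mathbf H$ is the Gram matrix of distinct monomials on $[0,1]$, so it is positive definite. The limit is therefore positive definite for small $\theta$. Thus $\mathbf1-\delta\in\mathcal D$ for small $\epsilon$, with $\Delta=\Theta(\epsilon^{2d})$. This proves that $q=2d/j_0$. ∎

## APPENDIX D: PROOF OF LEMMA 4

Fix an admissible policy. In this proof, $D_{t,n}$ counts the bits that actually leave the queue, so that $Q_{t+1,n}=Q_{t,n}-D_{t,n}+A_{t,n}$. Let $D^\circ_{t,n}$ and $C^\circ_{t,n}$ be the water-filling rate and energy in state $m_t$. Strong convexity of $e(\cdot\,;h)$ and (1) give
$$C_{t,n}\ge C_{t,n}^\circ+\kappa_n(D_{t,n}-D_{t,n}^\circ)+c(D_{t,n}-D_{t,n}^\circ)^2.\tag{13}$$

Summing $Q_{t+1,n}^2-Q_{t,n}^2\le2A_{\max}Q_{t+1,n}$ and using admissibility gives $\mathbb E[Q_{t,n}]=O(\sqrt t)$.

Consider a window of $\ell$ frames whose start is uniform on $\{1,\ldots,I\}$ and independent of everything else. Let $\delta B_n$ and $\delta Q_n$ be the changes of the two queues over the window. As $I\to\infty$ with $\ell$ fixed, telescoping and admissibility give
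$$\mathbb E[\delta B_n]\to0,\qquad\mathbb E[\delta Q_n]\to0,\qquad|\delta B_n|\le B,\qquad\mathbb E|\delta Q_n|\le2Q+o(1).\tag{14}$$

Define
$$Y_{t,n}=\kappa_n(A_{t,n}-D_{t,n}^\circ)+C_{t,n}^\circ-r_n.$$
The vectors $\mathbf Y_t$ are i.i.d., bounded, and centered. Their covariance dominates $\operatorname{diag}(\kappa_n^2\operatorname{Var}A_{t,n})\succ0$. The inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ therefore gives, for sums over the window,
$$\mathbb E\Big|\mathbf x^T\sum_t\mathbf Y_t\Big|\ge c|\mathbf x|\sqrt\ell\qquad\text{for all }\mathbf x\in\mathbb R^N.\tag{15}$$

By (13) and the queue dynamics, the average harvest of node $n$ in the window is at least $r_n+\xi_n$, where
$$\xi_n=\frac1\ell\Big(\sum_tY_{t,n}+\delta B_n-\kappa_n\delta Q_n\Big).$$
Every $\nu\in\mathcal D$ satisfies $P_t\ge\sum_n\nu_nR_{t,n}$. Apply this to both $\nu$ and $\nu^*$, and put $\mathbf x=\nu-\nu^*$. The average power $\bar P$ in the window then satisfies
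$$\bar P-P^*\ge\nu^{*T}\xi+[\mathbf x^T\xi]^+-\Delta(\nu).$$
By (14), $\mathbb E[\xi]\to0$. Using $[y]^+=(|y|+y)/2$, (14), and (15), we obtain
$$\mathbb E[\bar P]-P^*\ge|\mathbf x|\Big(\frac c{\sqrt\ell}-\frac{O(B+Q)}\ell\Big)-\Delta(\nu)-o(1).$$
Take $\ell$ to be a sufficiently large constant multiple of $(B+Q)^2$, rounded up. Letting $I\to\infty$ proves the first bound. Its constant depends only on $N$, the arrival laws, bounds on the water-filling rates and energies, and upper and lower bounds on the $\kappa_n$.

For the second bound, choose $n$ with $\nu_n^*>0$. Average (13) over the first $I$ frames, weight it by $\nu^*$, and use the boundedness of the batteries. The linear terms tend to zero. Hence the excess power is at least $c$ times the time average of $\mathbb E(D_{t,n}-D_{t,n}^\circ)^2$, up to $o(1)$.

Over the random window,
$$\sum_t(D_{t,n}-D_{t,n}^\circ)=\sum_t(A_{t,n}-D_{t,n}^\circ)-\delta Q_n.$$
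As in (15), the mean absolute value of this sum is at least $c\sqrt\ell-2Q-o(1)$. Take $\ell$ to be a large multiple of $Q^2$. By the Cauchy–Schwarz inequality, the time average above is $\Omega(Q^{-2})$. Neither argument uses causality. ∎

## APPENDIX E: PROOF OF LEMMA 5

**Step 1: One counter.** Let $X_0=0$, and let $\sigma\le\tau$ be a stopping time. Suppose that, for $t<\sigma$, the counter $X_t$ is safe at scale $L$ and its increment is bounded by $b$ with conditional mean $-\chi_L(X_t)$. Assume that $L$ is large and $\tau\ge L^2$. We claim that $|X_\sigma|<L$ and
$$\mathbb E\sum_{t<\sigma}\chi_L(X_t)^2=O(\tau/L^2),\qquad\Pr(X_\sigma\text{ is unsafe})=O\big(\tau e^{-L^{1/4}}\big).\tag{16}$$

Write $\phi=\phi_L$ and $\Phi=e^\phi$. Then $\phi'=2\phi^2x/L^2$ and $\Phi''\le14\Phi\phi^4/L^2$. A step from a safe point stays in $(-L,L)$ and changes $\phi$ by $O(L^{-1/2})$. Along such a step, $\Phi\phi^4$ therefore changes by a factor of at most $2$. Taylor's theorem gives
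$$\mathbb E[\Phi(X_{t+1})-\Phi(X_t)\mid\text{past}]\le\frac{14b^2}{L^2}\Phi\phi^4\Big(1-\frac{4X_t^2}{L^2}\Big)\le\frac{14b^2}{L^2}\big(32e^2-\Phi\phi^4\big).$$
The last inequality follows by separating the cases $\phi\ge2$ and $\phi<2$. Summing up to $\sigma$ gives
$$\mathbb E\Phi(X_\sigma)+\frac{14b^2}{L^2}\,\mathbb E\sum_{t<\sigma}\phi(X_t)^4=O(\tau/L^2).$$
Since $\chi_L^2=O(\phi^4/L^2)$, this proves (16).

**Step 2: Power.** Let $\sigma$ be the number of frames for which tracking runs. By (9), Step 1 applies to all $2N$ counters used by the algorithm. Hence
$$\mathbb E\sum_{t<\sigma}|\mathbf u_t|^2=O(\tau s^{-2}),\qquad\mathbb E\sum_{t<\sigma}|\mathbf v_t|^2=O(\tau\bar s^{-2}).$$
By (4) and the Lipschitz property of $F$, a tracking frame uses power at most
$$P^*+\nu^{*T}\mathbf v_t+O(|\mathbf v_t|^p+|\mathbf u_t|^2).$$
Optional stopping gives $\mathbb E\sum_{t<\sigma}v_{t,n}=-\mathbb E[X_n^W(\sigma)]=O(\bar s)$. Since $p\le2$, Hölder's inequality gives $\mathbb E\sum_{t<\sigma}|\mathbf v_t|^p=O(\tau\bar s^{-p})$. Charging and draining occupy a fraction $O(s^{-6})$ of the cycle. Thus the excess power is $O(s^{-2}+\bar s^{-p})$.

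**Step 3: Successful cycles.** Call a cycle *successful* if the counters used in tracking stay safe and the prescribed actions satisfy both of the following conditions at every node.

- On every interval of $j$ frames within charging or draining, $\sum(R-C)\ge\gamma j/2-s/8$.
- On every interval of $j$ frames within draining, $\sum(D-A)\ge\gamma j/2-s/8$.

Within each phase, these summands are independent and bounded, with mean at least $\gamma$. By Hoeffding's inequality and (16), the failure probability $\varepsilon_s$ decays faster than every power of $s$. Success depends only on the randomness within the cycle, so different cycles succeed independently.

Choose $c_0$ so small that the bounds $L_1$ and $L_2$ on the controlled counters imply $|X_n^B|\le B/8$ and $|X_n^Q|\le Q/8$. On every tracking interval of a successful cycle, we then have $\sum(C-R)\le B/4$ and $\sum(A-D)\le Q/4$.

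We now unroll the battery recursion in a successful cycle. Since $B\le s^2$, every battery holds at least $7B/8$ after charging, whatever its initial level. It holds at least $3B/4$ during draining and at least $B/2\ge\rho_{\max}$ during tracking. Thus every prescribed transmission takes place.

Let $Q_0$ be the backlog of a node at the start of the cycle. Charging adds $O(s^3)$ bits, while draining offers net service of at least $\gamma s^4/2-s/8$. Since $Q\le s^2$, the backlog after draining is at most $\max\{Q_0-Q,\,Q/4\}$ for large $s$. Throughout tracking and at the end of the cycle, it is at most
$$\max\{Q_0-3Q/4,\ Q/2\}.\tag{17}$$

**Step 4: Mean backlog.** Let $J_i$ be the amount by which the backlog exceeds $Q/2$ at the start of cycle $i$, or zero if it does not. Let $A^\star=O(s^{10})$ be the largest possible total arrival in a cycle. By (17),
$$J_{i+1}\le[J_i+Z_i]^+,$$
where $Z_i=-1$ on success and $Z_i=A^\star$ on failure. The variable $Z_i$ is independent of $J_i$, and for large $s$ it satisfies $\mathbb EZ_i\le-1/2$ and $\mathbb EZ_i^2\le2$. Hence
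$$\mathbb EJ_{i+1}^2\le\mathbb EJ_i^2-\mathbb EJ_i+2,$$
and the long-run average of $\mathbb EJ_i$ is at most $2$.

Within cycle $i$, the backlog exceeds $Q/2+J_i$ by at most $A^\star$ on failure. On success, it exceeds this level only during charging and draining, and then by $O(s^4)$. The time-average expected backlog is therefore at most
$$Q/2+2+\varepsilon_sA^\star+O(s^4\cdot s^{-6})\le Q$$
for large $s$. ∎
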